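# Frequentist Error of Bayesian Multiplicity Correction Under Optional Stopping and Arbitrary Gaussian Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** A null hypothesis with prior probability $r$ is tested against many mutually exclusive alternatives. The data are monitored as they accumulate, and an alternative is accepted as soon as its posterior probability reaches $p$. For normal data, the false positive probability is shown to be at most $1-r^{(1-p)/p}+o(1)$ as the largest prior probability of an alternative goes to zero. This holds uniformly over dimensions, covariance matrices, priors and stopping rules. It replaces the factor $(1-r)/r$ in the classical martingale bound by $\log(1/r)$. The new bound is attained in the equicorrelated signal detection model of Chang and Berger, for every correlation and every prior variance. For that model the limiting law of the number of false acceptances is also found, with or without a signal, in discrete and continuous time.

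## 1 Introduction

A Bayesian analysis of many competing hypotheses corrects for multiplicity by dividing prior probability among them [15]. This division takes no account of the dependence between the test statistics or of the rule that ends the experiment. It is therefore natural to ask how much frequentist protection it gives.

Chang and Berger [3] studied the effect of dependence in the model
$$
\boldsymbol X\sim N_n\big(\boldsymbol\theta,\ (1-\rho)I+\rho\mathbf 1\mathbf 1'\big),\qquad 0\le\rho<1, \tag{1}
$$
in which at most one of $n$ channels carries a signal. The null model $\boldsymbol\theta=\mathbf 0$ has prior probability $r$. Each channel carries the signal with probability $(1-r)/n$, and the signal has a $N(0,\tau^2)$ prior. A channel is accepted if its posterior probability reaches $p$. They showed that the false positive probability (FPP) vanishes polynomially in $n$, judged this too conservative, and proposed adaptive choices of $\tau^2$. They also allowed replicate observations, and found that the posterior begins to learn when the number of replicates is of order $\log n$. Throughout, the sample size is fixed in advance.

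We ask what the FPP becomes when the replicates arrive one at a time and the experimenter stops at the first acceptance. Two answers suggest themselves. One is zero, which is the limit for any sample size fixed in advance. The other is the classical martingale bound (Ville [18], Kerridge [10], Robbins [14]),
$$
\mathrm{FPP}\le \frac{1-p}{p}\cdot\frac{1-r}{r}, \tag{2}
$$
which for general data cannot be improved for any $n$.

Neither answer is correct. Under continuous monitoring of (1),
$$
\mathrm{FPP}\longrightarrow 1-r^{(1-p)/p}, \tag{3}
$$
whatever the values of $\rho$ and $\tau^2$. Our main theorem is that (3) is the worst case over *all* Gaussian problems in which each alternative has small prior probability. The covariance matrix is arbitrary, and the alternatives may have arbitrary proper priors in any dimension. Some values follow.

| $r$ | $p$ | bound (2) | sharp limit (3) |
|---|---|---|---|
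| 0.5 | 0.5 | 1 | 0.500 |
| 0.5 | 0.95 | 0.053 | 0.036 |
| 0.1 | 0.95 | 0.474 | 0.114 |
| 0.01 | 0.99 | 1 | 0.045 |

The stopping rule is an open-ended form of the multihypothesis sequential probability ratio test of Baum and Veeravalli [2]. Refined approximations for such tests [2, 5, 8] fix the number of hypotheses, let the error probabilities vanish, and correct for overshoot. The slack in Ville's inequality for a single martingale has recently been studied in [4]. The gain in (3) has a different source, since in continuous time each Bayes factor attains Ville's inequality exactly. It comes from competition among the false hypotheses.

Aldous and Shkolnikov [1] counted the contestants whose winning probabilities ever reach a given level. In our terms they work under the prior predictive law, where the mean count does not depend on the model. Their scheme of examining contestants one at a time suggests the constant in (3). Brief excursions of a posterior with Poisson statistics are also known in filtering [17]. We have not found (3), or its extremal property, in this literature.

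The Gaussian input to the upper bound is Ehrhard's inequality [6], used twice. For upper tails we quote an inequality of van Handel and of Gozlan, Madiman, Roberto and Samson [9], which sharpens results of Eldan and Lee [7] and Lehec [12] in the log-convex case. For lower tails we adapt an argument of Paouris and Valettas [13].

Section 2 sets up the sequential test. Section 3 shows that a bounded number of looks, even if scheduled adaptively, gives a vanishing FPP. Section 4 proves the general upper bound. Section 5 finds the exact limits in model (1), and so shows that the bound is sharp. Supporting results are in the Appendix.

## 2 A Sequential Bayesian Test

Let $\boldsymbol W$ be standard Brownian motion in $\mathbb R^d$, and let $\Sigma$ be a known positive definite matrix. The data are
$$
\boldsymbol X(t)=\boldsymbol\theta t+\Sigma^{1/2}\boldsymbol W(t),\qquad t\ge0,
$$
with filtration $\mathcal F_t$. At integer times, $\boldsymbol X(t)$ is the sum of $t$ independent $N_d(\boldsymbol\theta,\Sigma)$ observations.

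The null model $M_0:\boldsymbol\theta=\mathbf 0$ has prior probability $r\in(0,1)$. For $1\le i\le n$, the model $M_i:\boldsymbol\theta\sim\pi_i$ has prior probability $w_i>0$, with $\sum w_i=1-r$. Here $\pi_i$ is any probability measure on $\mathbb R^d\setminus\{\mathbf 0\}$. We call this specification a *Gaussian problem*, and write $w^*=\max_i w_i$.

The Bayes factor of $M_i$ to $M_0$ is
$$
B_i(t)=\int\exp\Big\{\boldsymbol\theta'\Sigma^{-1}\boldsymbol X(t)-\tfrac t2\,\boldsymbol\theta'\Sigma^{-1}\boldsymbol\theta\Big\}\,\pi_i(d\boldsymbol\theta).
$$
With $S(t)=r+\sum_i w_iB_i(t)$, the posterior probabilities are
$$
q_0(t)=\frac r{S(t)},\qquad q_i(t)=\frac{w_iB_i(t)}{S(t)}.
$$
Put $Q(t)=\max_{i\ge1}q_i(t)$. Fix $p\in(0,1)$, and write $\kappa=(1-p)/p$.

**Definition 2.1** (Sequential detection criterion). For $i\ge1$, model $M_i$ is *accepted* at time $t$ if $q_i(t)\ge p$, that is, if
$$
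\kappa\, w_iB_i(t)\ \ge\ S(t)-w_iB_i(t). \tag{4}
$$
A *look* is a time at which the data are examined. Let $N$ be the number of false alternatives accepted at one or more looks, and let $N(s)$ be the number accepted by time $s$. The FPP is $P(N\ge1)$ under $M_0$.

Until Section 5, probabilities are computed under $M_0$ and, unless stated otherwise, every $t\ge0$ is a look. Omitting looks or stopping early can only reduce $N$. Our upper bounds therefore apply to every schedule of looks and every stopping rule.

Under $M_0$, the $B_i$ and $S$ are positive continuous martingales with mean one. For fixed $t$, their logarithms are convex functions of the normal vector $\boldsymbol X(t)$, because they are positive mixtures of exponentials of affine functions.

**Remark 2.2** (Restarting). Let $T$ be a finite stopping time. Given $\mathcal F_T$, the data $\boldsymbol X(T+\cdot)-\boldsymbol X(T)$ and the posterior at time $T$ form a new Gaussian problem. In it, $r$, $w^*$ and $S(\cdot)$ are replaced by $q_0(T)$, $Q(T)$ and $S(T+\cdot)/S(T)$. Its posterior probabilities are $q_i(T+\cdot)$.

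**Lemma 2.3.** *In every Gaussian problem:*

*(a)* $\mathrm{FPP}\le EN\le\kappa(1-r)/r$.

*(b)* $EN^2\le 2/(rp^2)$.

*(c) The Kullback–Leibler divergence $D(t)=-E\log S(t)$ is continuous, with $D(0)=0$ and $D(t)\to\log(1/r)$ as $t\to\infty$.*

*Proof.* (a) By (4), acceptance of $M_i$ requires $B_i\ge r/(\kappa w_i)$. By Ville's inequality, the probability that this ever occurs is at most $\kappa w_i/r$.

(b) Let $T_i$ be the first time $M_i$ is accepted, and let $\bar P$ be the prior predictive law. Under $\bar P$ the $q_j$ are martingales with sum one. Hence $\sum_i\bar P(T_i<\infty)\le 1/p$, and on $\{T_i<\infty\}$,
$$
\sum_j\bar P(T_i\le T_j<\infty\mid\mathcal F_{T_i})\le\sum_j q_j(T_i)/p\le1/p .
$$
Since $N^2\le2\sum_{i,j}1\{T_i\le T_j<\infty\}$, we get $\bar EN^2\le2/p^2$. Now use $P\le\bar P/r$.

(c) Since $\boldsymbol X(t)/t\to\boldsymbol\theta$, the laws of the whole path under $M_i$ and $M_0$ are mutually singular. Thus $B_i(t)\to0$ and $S(t)\to r$ almost surely. The variables $\log S(t)$ are uniformly integrable, because $S(t)\ge r$ and $ES(t)=1$. This gives both the limit and the continuity. ∎

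**Remark 2.4.** Without normality, (2) is sharp however small $w^*$ is. Suppose $\kappa(1-r)\le r$, and take one observation $X\in\{0,\dots,n\}$. Let $X=i$ under $M_i$. Under $M_0$, let $P(X=i)=\kappa w_i/r$ for $i\ge1$. Then $P(M_i\mid X=i)=p$, so (2) is an equality.

## 3 The situation with a bounded number of looks

The following result shows that a few looks are not enough to find a false hypothesis with appreciable posterior probability. It is also the first ingredient of the main proof.

**Theorem 3.1.** *(a) For any fixed $t$ and $\eta\in(0,1)$, if $w^*<\eta r$, then*
$$
P(Q(t)\ge\eta)\le\frac{1-r}{\eta r\sqrt{4\pi\log(\eta r/w^*)}} .
$$

*(b) Consider a sequence of Gaussian problems with $r$ fixed and $w^*\to0$. In each, let $0=t_0\le t_1\le\cdots$ be finite times such that $t_{k+1}$ is $\mathcal F_{t_k}$-measurable. Then $Q(t_k)\to0$ in probability for every fixed $k$.*

*Proof.* (a) If $q_i(t)\ge\eta$, then $B_i(t)\ge\eta r/w_i$. Apply Fact 7.2 to $\log B_i(t)$ and sum over $i$.

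(b) We use induction, starting from $Q(0)=w^*$. Since $ES(t_k)\le1$, Markov's inequality gives
$$
P(q_0(t_k)<r_0)\le r_0/r\qquad\text{for all } r_0>0. \tag{5}
$$
Apply (a) to the problem restarted at $t_k$. On $\{q_0(t_k)\ge r_0\}$, it bounds $P(Q(t_{k+1})\ge\eta\mid\mathcal F_{t_k})$ by a quantity that tends to zero with $Q(t_k)$. Hence $\limsup P(Q(t_{k+1})\ge\eta)\le r_0/r$. Let $r_0\to0$. ∎

## 4 Asymptotic frequentist control under arbitrary dependence

By Lemma 2.3(c), the whole experiment has divergence $\log(1/r)$. We show that each unit of divergence produces at most $\kappa$ false acceptances on average. The proof divides the experiment into stages of equal conditional divergence.

### 4.1 A single stage

**Lemma 4.1.** *Consider any sequence of Gaussian problems with $r\ge r_0>0$ and $w^*\to0$, and any corresponding sequence of nonrandom times $s$. Then*
$$
E\big[S(s)\,(1-Q(s))\,N(s)\big]\le\kappa D(s)+o(1).
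$$

*Proof.* Write $S,Q,q_i$ for their values at $s$. Let $T_i$ be the first time $M_i$ is accepted, and put
$$
U=\sum_{i\ge1}q_i\,1\{T_i\le s\}.
$$
The difference of the two sides of (4) is a martingale, and it is nonnegative at $T_i$. Optional stopping gives
$$
\kappa\,E[Sq_i;\ T_i\le s]\ \ge\ E[S(1-q_i);\ T_i\le s].
$$
Summing over $i$,
$$
E[S(1-Q)N(s)]\le\kappa\,E[SU].
$$
Using $ES=1$ and $1-x\le-\log x$,
$$
E[SU]=E[1-S(1-U)]\le D(s)+E[-\log(1-U)].
$$

It remains to show that the last expectation vanishes. We have $U\le N(s)Q$. Here $EN(s)$ is bounded by Lemma 2.3(a), and $Q\to0$ in probability by Theorem 3.1(a). So $U\to0$ in probability. Also $1-U\ge q_0$, whence
$$
0\le-\log(1-U)\le\log(S/r_0).
$$
The right side is uniformly integrable along the sequence, because $ES=1$. ∎

The count in Lemma 4.1 is weighted by $S(s)$, so the lemma says little about acceptances that coincide with a large fall in $S$. Lemma 7.3 shows that such falls are exponentially unlikely when $D(s)$ is small. Below, $0^0=1$.

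**Lemma 4.2.** *Fix $z\in[0,1)$ and $\lambda>(1-z)\kappa$. There is $\delta_0=\delta_0(z,\lambda,\kappa)>0$ with the following property. For every $\delta\in(0,\delta_0]$ and $r_0>0$, there is $w_0>0$ such that*
$$
E\big[S(s)^{-\lambda}z^{N(s)}\big]\ge1
$$
*in every Gaussian problem with $r\ge r_0$ and $w^*\le w_0$, at every time $s$ with $D(s)=\delta$.*

*Proof.* Again write $S,Q$ for their values at $s$. Since $S^{-\lambda}\ge1-\lambda\log S$, we have $ES^{-\lambda}\ge1+\lambda\delta$. It is therefore enough to show that
$$
E\big[S^{-\lambda}(1-z^{N(s)})\big]\le\lambda\delta. \tag{6}
$$

Choose $\epsilon\in(0,1)$ so that $\lambda':=(1-z)\kappa e^{(\lambda+2)\epsilon}<\lambda$. If $S\ge e^{-\epsilon}$ and $1-Q\ge e^{-\epsilon}$, then $S^{-\lambda}\le e^{(\lambda+2)\epsilon}S(1-Q)$. Moreover, $1-z^{N(s)}\le\min\{1,(1-z)N(s)\}$. So the left side of (6) is at most
$$
(1-z)e^{(\lambda+2)\epsilon}E[S(1-Q)N(s)]\;+\;e^{\lambda\epsilon}P(1-Q<e^{-\epsilon})\;+\;E[S^{-\lambda};\,S<e^{-\epsilon}]. \tag{7}
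$$

Apply Lemma 7.3 to $\log S$. If $3\sqrt\delta\le\epsilon$, the third term of (7) is at most
$$
e^{\lambda\epsilon-\epsilon^2/(100\delta)}+\int_\epsilon^\infty\lambda e^{\lambda x-x^2/(100\delta)}\,dx .
$$
This is $o(\delta)$ as $\delta\to0$, and it does not depend on the problem. Choose $\delta_0\le\epsilon^2/9$ so that it is at most $(\lambda-\lambda')\delta/2$ for all $\delta\le\delta_0$.

Now fix $\delta$ and $r_0$. By Lemma 4.1 and Theorem 3.1(a), the first two terms of (7) sum to at most $\lambda'\delta+o(1)$ as $w^*\to0$. This holds along every sequence of problems with $r\ge r_0$ and $D(s)=\delta$, and hence uniformly over them. Choose $w_0$ so that the $o(1)$ term is at most $(\lambda-\lambda')\delta/2$. Then (6) holds. ∎

### 4.2 False positive probability

**Theorem 4.3** (Sharp bound under optional stopping). *Fix $r,p\in(0,1)$. Consider any sequence of Gaussian problems with $w^*\to0$, in which the dimension, the covariance matrix, the number of models and their priors may all vary. Then, under $M_0$,*
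$$
\limsup\ \mathrm{FPP}\ \le\ 1-r^{(1-p)/p},\qquad \limsup\ EN\ \le\ \frac{1-p}{p}\log\frac1r .
$$
*More generally, for every $z\in[0,1)$,*
$$
\liminf\ Ez^N\ \ge\ r^{(1-z)\kappa}. \tag{8}
$$

The right side of (8) is the generating function of the Poisson law with mean $\kappa\log(1/r)$.

*Proof.* Fix $z$, then $\lambda>(1-z)\kappa$, and then $\delta\le\delta_0$ as in Lemma 4.2.

*The stages.* Put $t_0=0$. Given $t_k$, there are two cases.

- If $q_0(t_k)\ge e^{-\delta}$, put $t_{k+1}=t_k$.
- Otherwise, put $t_{k+1}=t_k+s$, where $s$ is the first time at which the problem restarted at $t_k$ has divergence $\delta$.

In the second case $s$ is finite, by Lemma 2.3(c). It is $\mathcal F_{t_k}$-measurable, because the restarted divergence is measurable in $(t_k,\boldsymbol X(t_k))$ and continuous in $s$. Thus Theorem 3.1(b) applies to the $t_k$.

Let $K$ be the first $k$ with $q_0(t_k)\ge e^{-\delta}$. By construction,
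$$
\log r\le E\log S(t_k)=-\delta\,E\min(k,K).
$$
Therefore
$$
P(K>k)\le\frac{\log(1/r)}{\delta k}. \tag{9}
$$

*An approximate submartingale.* For $1\le k\le K$, let $N_k$ be the number of models accepted during $[t_{k-1},t_k]$. For $k>K$, put $N_k=0$. Define
$$
V_k=q_0(t_k)^\lambda\,z^{N_1+\dots+N_k}\in[0,1],
$$
so that $V_0=r^\lambda$ and
$$
V_{k+1}=V_k\Big(\frac{S(t_{k+1})}{S(t_k)}\Big)^{-\lambda}z^{N_{k+1}} .
$$
Take any $r_0>0$ and the corresponding $w_0$. On the event $\{q_0(t_k)\ge r_0,\ Q(t_k)\le w_0\}$ we have $E[V_{k+1}\mid\mathcal F_{t_k}]\ge V_k$. Indeed, this is trivial if $K\le k$, and otherwise it is Lemma 4.2 for the restarted problem. By (5),
$$
EV_{k+1}\ge EV_k-r_0/r-P(Q(t_k)>w_0).
$$
The last probability vanishes by Theorem 3.1(b), and $r_0$ is arbitrary. By induction,
$$
\liminf EV_k\ge r^\lambda\qquad\text{for every fixed }k. \tag{10}
$$

*The remaining time.* On $\{K\le k\}$, apply Lemma 2.3(a) to the problem restarted at $t_k$. The conditional probability of any acceptance at a time $t\ge t_k$ is at most $\kappa(e^\delta-1)$. If $K\le k$ and there is no such acceptance, then $N\le N_1+\dots+N_k$, and so $z^N\ge V_k$. With (9) and (10), this gives
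$$
\liminf Ez^N\ge r^\lambda-\frac{\log(1/r)}{\delta k}-\kappa(e^\delta-1).
$$
Let $k\to\infty$, then $\delta\to0$, and then $\lambda\downarrow(1-z)\kappa$. This proves (8). Taking $z=0$ gives the bound on the FPP.

*The mean.* For $z\in[0,1)$,
$$
N\le\frac{1-z^N}{1-z}+\frac{(1-z)N^2}2 .
$$
By (8) and Lemma 2.3(b),
$$
\limsup EN\le\kappa\log\frac1r+\frac{1-z}{rp^2}.
$$
Let $z\to1$. ∎

**Remark 4.4.** The assumption $w^*\to0$ cannot be dropped. With a single alternative and $\kappa(1-r)\le r$, (2) is an equality under continuous monitoring, since $B_1$ is a continuous martingale tending to zero. Together with Remark 2.4, this shows that the improvement needs both multiplicity and an assumption on the distribution of the data.

## 5 Analysis of the equicorrelated model

We now return to (1). Thus $d=n$, $\Sigma=(1-\rho)I+\rho\mathbf 1\mathbf 1'$, each $w_i$ equals $w=(1-r)/n$, and $\pi_i$ is $N(0,\tau^2)$ on the $i$th coordinate axis. Looks occur at $\Delta,2\Delta,\dots$. The case $\Delta=1$ is a look after every replicate, and $\Delta=0$ stands for continuous monitoring.

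For $x\ge0$, let
$$
H(x)=r+(1-r)\big(2\Phi(x/\tau)-1\big).
$$
This is the prior probability that there is no signal larger than $x$ in absolute value. We also need Siegmund's overshoot function [16],
$$
\nu(x)=\frac2{x^2}\exp\Big\{-2\sum_{k\ge1}\frac1k\,\Phi\big(-x\sqrt k/2\big)\Big\},
$$
which extends continuously to $\nu(0)=1$.

**Theorem 5.1.** *Fix $r,p,\rho,\tau$ and $\Delta\ge0$. Suppose that $\theta_2=\dots=\theta_n=0$ and that $\theta_1$ is fixed, possibly at zero. As $n\to\infty$, $N$ converges in distribution to the Poisson law with mean*
$$
\Lambda(\theta_1)=\frac{1-p}{p}\int_{|\theta_1|}^\infty\nu\Big(x\sqrt{\tfrac{\Delta}{1-\rho}}\Big)\,\frac{dH(x)}{H(x)} .
$$
*In particular, $\mathrm{FPP}\to1-e^{-\Lambda(0)}$. If $\theta_1\ne0$, the probability that the first channel accepted is the correct one tends to $e^{-\Lambda(\theta_1)}$.*

*Proof.* Put $L=\log n$, $v=\tau^2/(1-\rho)$ and $\mu_i=\theta_i/\sqrt{1-\rho}$.

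*Reduction to independent channels.* As in [3], write
$$
X_i(t)=\theta_it+\sqrt\rho\,Z(t)+\sqrt{1-\rho}\,Z_i(t),
$$
where $Z,Z_1,\dots,Z_n$ are independent standard Brownian motions. Let $c_n=n\rho/(1+(n-1)\rho)$. Then $(1-\rho)\Sigma^{-1}=I-(c_n/n)\mathbf 1\mathbf 1'$, so
$$
Y_i(t):=\sqrt{1-\rho}\,\big(\Sigma^{-1}\boldsymbol X(t)\big)_i=\mu_it+Z_i(t)+G(t),
$$
where
$$
G(t)=(1-c_n)\sqrt{\tfrac{\rho}{1-\rho}}\;Z(t)-\frac{c_n}n\Big(\mu_1t+\sum_jZ_j(t)\Big).
$$
The process $G$ is a Brownian motion whose drift and variance parameter are both $O(1/n)$. With $v_n=v(1-c_n/n)$, integration over the prior gives
$$
B_i(t)=(1+v_nt)^{-1/2}\exp\Big\{\frac{vY_i(t)^2}{2(1+v_nt)}\Big\}. \tag{11}
$$

Define
$$
b(t,y)=(1+vt)^{-1/2}\exp\Big\{\frac{vy^2}{2(1+vt)}\Big\},\qquad b_i(t)=b(t,Z_i(t)). \tag{12}
$$
Fix $u<\infty$. Uniformly on $t\le uL$, we have $\max_i|\mu_it+Z_i(t)|=O_P(L)$ and $|G(t)|=O_P(\sqrt{L/n})$. Also $v_n-v=O(1/n)$. Hence
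$$
\max_i\ \sup_{t\le uL}\ \big|\log B_i(t)-\log b(t,\mu_it+Z_i(t))\big|\to0\quad\text{in probability}. \tag{13}
$$

Let $N^\circ(u,p)$ be the number of channels accepted by time $uL$, at threshold $p$, when every $B_i$ is replaced by $b_i$. Lemma 7.6 shows that $N^\circ(u,p)$ is asymptotically Poisson with mean
$$
\Lambda^\circ(u,p)=\kappa(1-r)\,E\Big[\frac{\nu(|\mu|\sqrt\Delta)}{g(2/\mu^2)};\ \frac2{\mu^2}\le u\Big],\qquad g(u)=r+(1-r)P\Big(\frac2{\mu^2}>u\Big), \tag{14}
$$
where $\mu\sim N(0,v)$. This mean is continuous in $(u,p)\in(0,\infty]\times(0,1)$. Put $u_1=2/\mu_1^2\in(0,\infty]$. The substitution $x=|\mu|\sqrt{1-\rho}$ turns $g(2/\mu^2)$ into $H(x)$, and shows that $\Lambda^\circ(u_1,p)=\Lambda(\theta_1)$.

In both cases below, fix $p'<p<p''$ in $(0,1)$.

*Case I: $\theta_1=0$.* By (13), with probability tending to one,
$$
N^\circ(u,p'')\le N(uL)\le N^\circ(u,p').
$$
By (13) and Lemma 7.5, $S(uL)\to g(u)$ in probability. Restart at $uL$ and apply Lemma 2.3(a). The probability of an acceptance after $uL$ then has upper limit at most $\kappa(g(u)-r)/r$, which vanishes as $u\to\infty$. Letting $p',p''\to p$ and $u\to\infty$ proves the claim.

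*Case II: $\theta_1\ne0$.* Fix $0<u'<u_1<u''$. Almost surely, $\log b(t,\mu_1t+Z_1(t))=\mu_1^2t/2+o(t)$. So (13) gives $\sup_{t\le u'L}wB_1(t)\to0$ in probability. By Ville's inequality, $\sup_t wb_1(t)\to0$ in probability as well.

Thus channel 1 is negligible up to time $u'L$, and afterwards its term in $S$ can only lower the posterior probabilities of the other channels. By (13), with probability tending to one,
$$
N^\circ(u',p'')\le N(u'L)\le N(u''L)\le N^\circ(u'',p'). \tag{15}
$$

We next exclude false acceptances after $u''L$. By Ville's inequality, with probability at least $1-1/L$ we have $b_i(t)\le nL$ for all $i$ and $t$. By (12), this means
$$
Z_i(t)^2\le(t+1/v)\big\{2\log(nL)+\log(1+vt)\big\}.
$$
It follows that $Z_i(t)^2/t^2\le2/u''+o(1)$, uniformly in $i$ and in $t\ge u''L$. Also $\sup_{t\ge u''L}(|Z_1(t)|+|G(t)|)/t\to0$ in probability. Put $\gamma=(\mu_1^2-2/u'')/2>0$. Then, with probability tending to one,
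$$
Y_1(t)^2-Y_i(t)^2\ge\gamma t^2\qquad\text{for all } i\ge2,\ t\ge u''L .
$$
On this event, for large $n$ and all such $i$ and $t$, (11) gives
$$
q_i(t)\le \frac{B_i(t)}{B_1(t)}\le\exp\Big\{-\frac{v\gamma t^2}{2(1+vt)}\Big\}<p .
$$
Hence $N=N(u''L)$. The Poisson limit follows from (15) on letting $u',u''\to u_1$ and $p',p''\to p$.

On the same event, $q_1(t)\to1$ as $t\to\infty$. So, outside events of vanishing probability, the first acceptance is correct if $N=0$ and incorrect if $N(u'L)\ge1$. The last claim now follows from (15). ∎

**Corollary 5.2.**

*(a) Under continuous monitoring, for every $\rho$ and $\tau$,*
$$
\mathrm{FPP}\to1-r^{(1-p)/p},
$$
*and all three bounds of Theorem 4.3 are attained. If $\theta_1\neq0$, the probability that the first acceptance is correct tends to $H(|\theta_1|)^{(1-p)/p}$.*

*(b) For $\Delta>0$, the limiting FPP is positive and is a strictly decreasing function of $\Delta\tau^2/(1-\rho)$. It tends to $1-r^{(1-p)/p}$ as this quantity tends to zero, and to zero as $\rho\to1$. In particular, Theorem 4.3 cannot be improved by restricting looks to integer times.*

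*Proof.* (a) When $\Delta=0$, we have $\Lambda(\theta_1)=-\kappa\log H(|\theta_1|)$, and $H(0)=r$. Convergence of $EN$ under $M_0$ follows from Lemma 2.3(b).

(b) After the substitution $x=\tau y$, the measure $dH/H$ does not involve $\tau$, and the argument of $\nu$ is $y\sqrt{\Delta\tau^2/(1-\rho)}$. The function $\nu$ is strictly decreasing since, with $\phi=\Phi'$,
$$
(\log\nu)'(x)=-\frac2x+\sum_{k\ge1}\frac{\phi(x\sqrt k/2)}{\sqrt k}<-\frac2x+\int_0^\infty\frac{\phi(x\sqrt s/2)}{\sqrt s}\,ds=0 .
$$
The two limits follow by dominated convergence from $\nu(0)=1$ and $0<\nu(x)\le2/x^2$. ∎

**Remark 5.3.** The formula for $\Lambda$ has a simple reading. Signals of size $x$ become detectable near time $2(1-\rho)(\log n)/x^2$. By then the larger sizes have been ruled out, and prior mass $H(x)$ remains. Ruling out a further mass $dH(x)$ produces $\kappa\,dH(x)/H(x)$ false acceptances on average, and $\nu$ is the fraction of these caught by discrete looks. The process ends when $x$ reaches the true signal size.

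**Remark 5.4.** The prior must stay fixed during monitoring. Suppose that the fixed-sample choice $\tau_n^2$ of [3, Section 6.1] is reapplied to the standardized data $\boldsymbol X(m)/\sqrt m$ after each replicate $m$. Then the FPP is one for every $n$. Indeed, the acceptance region for $\boldsymbol X(m)/\sqrt m$ does not depend on $m$ and contains an open set, while $2^{-k/2}\boldsymbol X(2^k)$ is a stationary ergodic Gaussian autoregression under $M_0$.

## 6 Conclusions

The fixed-prior Bayesian test appears very conservative when judged at a single sample size, or at a bounded number of them. Under optional stopping it has a nondegenerate error rate. For normal data, the worst case of this rate depends only on the two probabilities that the Bayesian specifies, $r$ and $p$. No covariance structure or choice of priors is asymptotically worse than the equicorrelated model. In that model, the correlation affects the limiting error only through the discreteness of the looks.

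This gives a calibration for an experimenter who has many hypotheses and wants level $\alpha$ with freedom to stop at any time: keep the priors fixed and use the threshold
$$
p=\frac{\log r}{\log r+\log(1-\alpha)} .
$$
For $\alpha=0.05$, this is $0.931$ when $r=0.5$ and $0.978$ when $r=0.1$. The classical bound (2) would require $0.952$ and $0.994$. By Corollary 5.2, no lower threshold is asymptotically valid.

The guarantee is asymptotic. It is uniform over Gaussian problems, but our proof gives no useful rate in $w^*$, and (2) remains the bound to quote when a finite-sample guarantee is needed. We have also assumed that the covariance is known and that all coordinates are sampled together.

## 7 Appendix

### 7.1 Normal theory

In the next three statements, $f$ denotes a real-valued convex function evaluated at a normal vector of any dimension.

**Fact 7.1** (Ehrhard [6]; see [9, Lemma 3.1]). *The function $\psi(x)=\Phi^{-1}(P(f\le x))$ is concave.*

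**Fact 7.2** ([9, Theorem 1.4]). *If $Ee^f=1$, then for $x>1$,*
$$
P(e^f\ge x)\le1-\Phi\big(\sqrt{2\log x}\big)\le\frac1{x\sqrt{4\pi\log x}} .
$$

The next lemma is a variant of the small deviation inequality of [13], with the divergence in place of the variance.

**Lemma 7.3.** *If $Ee^f=1$ and $Ef=-\delta$, where $0<\delta\le1/9$, then*
$$
P(f\le-x)\le e^{-x^2/(100\delta)}\qquad\text{for all }x\ge3\sqrt\delta .
$$

*Proof.* Put $a=3\sqrt\delta\le1$. The function $e^y-1-y$ is nonnegative, and is at least $a^2/3$ when $|y|\ge a$. Since $E[e^f-1-f]=\delta$, Markov's inequality gives $P(|f|\ge a)\le1/3$. Thus $\psi(-a)\le-c$ and $\psi(a)\ge c$, where $c=\Phi^{-1}(2/3)>0.43$.

Concavity gives $\psi(-x)\le-cx/a$ for $x\ge a$. Therefore
$$
P(f\le-x)\le\Phi(-cx/a)\le e^{-c^2x^2/(18\delta)},
$$
and $c^2/18>1/100$. ∎

**Fact 7.4** (Nonlinear renewal theorem; [11, Theorem 1], [16, Chapters VIII and IX]). *Let $Y$ be a Brownian motion with unit variance and drift $\mu\ne0$. Let $\Delta>0$, and let $b$ be as in (12). As $a\to\infty$, the excess of $\log b(k\Delta,Y(k\Delta))$ over $a$, at the first $k$ for which it reaches $a$, converges in law to a continuously distributed variable $\chi\ge0$. Moreover, $Ee^{-\chi}=\nu(|\mu|\sqrt\Delta)$.*

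This is the normal mixture case of the cited theorem. The underlying random walk is $\mu Y(t)-\mu^2t/2$, sampled at $t=k\Delta$, and the slowly changing remainder is
$$
\frac{\{\mu-v(Y(t)-\mu t)\}^2}{2v(1+vt)}-\frac12\log(1+vt)-\frac{\mu^2}{2v}.
$$

### 7.2 Independent channels

We keep the notation of (12) and (14), and put
$$
R_i(t)=r+w\sum_{j\ne i}b_j(t),\qquad \ell=L^{3/4}.
$$
Let $P_*$ be the law under which $\mu\sim N(0,v)$ and, given $\mu$, the process $Z_1$ has drift $\mu$. Then $b_1$ is the density process of $Z_1$ under $P_*$ with respect to $P$. So, for a stopping time $T$ of $Z_1$ and a bounded variable $F$ determined by $Z_1$ up to $T$,
$$
n\,E[F;\ T<\infty]=(1-r)\,E_*\Big[\frac F{wb_1(T)};\ T<\infty\Big]. \tag{16}
$$
By the law of the iterated logarithm, $P_*$-almost surely,
$$
\log(wb_1(t))=\mu^2t/2-L+O(1+t^{2/3}), \tag{17}
$$
with a random constant that does not depend on $n$ or $t$.

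The pointwise limit in the next lemma is the truncated law of large numbers used in the appendix of [3]. We need it uniformly over a window.

**Lemma 7.5.** *If $t_n/L\to u\in(0,\infty)$, then*
$$
\sup_{t_n\le t\le t_n+\ell}|R_1(t)-g(u)|\to0\quad\text{in probability}.
$$

*Proof.* Let $\xi=wb_1(t_n)$. By (17), under $P_*$ we have $\xi\to0$ if $2/\mu^2>u$, and $\xi\to\infty$ if $2/\mu^2<u$. By (16) and bounded convergence,
$$
nP(\xi>1)\to0,\qquad nE[\xi;\ \xi\le1]\to g(u)-r,\qquad nE[\xi^2;\ \xi\le1]\to0 .
$$
Truncation and Chebyshev's inequality give $R_1(t_n)\to g(u)$ in probability. The same holds for $R_1(t_n+\ell)$.

Fix $\epsilon>0$. Let $T$ be the first $t\ge t_n$ with $|\log(R_1(t)/R_1(t_n))|=\epsilon$, capped at $t_n+\ell$. Put $J=\log(R_1(T)/R_1(t_n))$. Since $R_1$ is a martingale and $\log R_1$ is a supermartingale,
$$
E[e^J-1-J]=-EJ\le E\log R_1(t_n)-E\log R_1(t_n+\ell).
$$
The right side tends to zero by uniform integrability, as $R_1\ge r$ and $ER_1\le1$. Hence $P(|J|=\epsilon)\to0$, which proves the lemma. ∎

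**Lemma 7.6.** *For $0<u<\infty$, $N^\circ(u,p)$ converges in distribution to the Poisson law with mean $\Lambda^\circ(u,p)$.*

*Proof.* Let $A_i$ be the event that $\kappa wb_i(t)\ge R_i(t)$ at some look $t\le uL$, so that $N^\circ(u,p)=\sum_i1_{A_i}$. We bound the $A_i$ above and below by independent events. Fix $0<\epsilon<\min(1/2,u)$, and put $h=r/(2\kappa)$.

*Step 1: a channel is large only briefly.* Let $\sigma_i$ be the first look with $wb_i\ge h$. Let $\sigma_i'$ be the first such look at or after $\sigma_i+\ell$. By (17), $P_*$-almost surely,
$$
\sigma_1=2L/\mu^2+O(L^{2/3}),\qquad \inf_{t\ge\sigma_1+\ell}wb_1(t)\to\infty .
$$
Since $1/(wb_1(\sigma_1'))\le1/h$, (16) and bounded convergence give $nP(\sigma_1'<\infty)\to0$.

*Step 2: meanwhile the sum of the other channels is nearly constant.* Let $C_i$ be the event that $\sigma_i<\infty$ and
$$
\sup_{\sigma_i\le t\le\sigma_i+\ell}\Big|\frac{R_i(t)}{g(\sigma_i/L)}-1\Big|>\epsilon .
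$$
Let $\beta_n(s)$ be the probability of this inequality when $\sigma_i$ is replaced by a constant $s$. Because $R_1$ is independent of $Z_1$, (16) gives
$$
nP(C_1)\le h^{-1}E_*\beta_n(\sigma_1).
$$
The right side tends to zero by Lemma 7.5 and bounded convergence, since $\sigma_1/L\to2/\mu^2$ almost surely under $P_*$.

*Step 3: a boundary depending on one channel only.* For $c\in[1/2,2]$, let $T_i^c$ be the first look $t\ge\sigma_i$ with
$$
\kappa wb_i(t)\ge c\,g(\sigma_i/L).
$$
Since $cg/\kappa\ge h$, no look before $\sigma_i$ satisfies this inequality. We claim that under $P_*$, given $\mu$,
$$
\frac1{wb_1(T_1^c)}\ \longrightarrow\ \frac{\kappa e^{-\chi}}{c\,g(2/\mu^2)}\quad\text{in law}, \tag{18}
$$
where $\chi=0$ if $\Delta=0$, and otherwise $\chi$ is as in Fact 7.4.

For $\Delta=0$, this follows from continuity of the paths. For $\Delta>0$, the level that $\log b_1$ must reach is almost surely $a_n+o(1)$, where $a_n=\log\{c\,g(2/\mu^2)/(\kappa w)\}$. All levels within $\eta$ of $a_n$ are first reached at the same look, unless the excess over $a_n-\eta$ is less than $2\eta$. By Fact 7.4, the limiting probability of this exception vanishes as $\eta\to0$. So we may replace the level by $a_n$, and Fact 7.4 gives (18).

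The left side of (18) is at most $1/h$. Hence (16) yields, for every $u_0\in(0,\infty)$,
$$
nP(T_1^c<\infty,\ \sigma_1\le u_0L)\to\Lambda^\circ(u_0,p)/c. \tag{19}
$$

*Step 4: comparison.* By Steps 1 and 2, with probability tending to one, every $\sigma_i'$ is infinite and no $C_i$ occurs. On that event, every look with $wb_i\ge h$ lies in $[\sigma_i,\sigma_i+\ell)$. Throughout this interval, $R_i$ lies between $(1-\epsilon)g(\sigma_i/L)$ and $(1+\epsilon)g(\sigma_i/L)$. Therefore, on that event and once $\ell\le\epsilon L$,
$$
\sum_i1\{T_i^{1+\epsilon}<\infty,\ \sigma_i\le(u-\epsilon)L\}\ \le\ N^\circ(u,p)\ \le\ \sum_i1\{T_i^{1-\epsilon}<\infty,\ \sigma_i\le uL\}.
$$
The $i$th term of each sum depends only on $Z_i$, so both sums are binomial. By (19), they converge to Poisson laws with means $\Lambda^\circ(u-\epsilon,p)/(1+\epsilon)$ and $\Lambda^\circ(u,p)/(1-\epsilon)$. Let $\epsilon\to0$. ∎
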